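# Deconvolution on SO(N): A Sharp Rate and Forbidden Orders of Smoothness

Claude

*Autonomous unpublished manuscript*

Kim (1998) obtained a rate of convergence for deconvolution on $SO(N)$ when the inverse of the error's Fourier transform is $O(d_j^u)$, where $d_j$ is the dimension of the $j$th irreducible representation. We show that this rate cannot be improved. For every $N\ge3$ and $u\ge0$, it is the minimax rate over Sobolev balls for some error satisfying the condition. However, the obvious candidate, an error with positive Fourier multipliers comparable to $d_j^{-u}$, need not exist. It exists for all $u\ge0$ when $N=3,4$, and exactly for $u=0$ and $u\ge2/3$ when $N=5$. For $N\ge6$ the least positive $u$ for which it exists is $1$. For odd $N\ge9$ this value is isolated: there is no such error with $1<u\le13/12$.

*AMS subject classifications.* Primary 62G05; secondary 43A05, 60B15.

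*Key words and phrases.* Characters, deconvolution, Gindikin set, minimax lower bound, Weyl dimension formula.

## 1. Introduction

On the real line, an error is called ordinary smooth of order $\beta$ when

$$|\hat f_\varepsilon(t)|\asymp(1+|t|)^{-\beta}.\tag{1.1}$$

One half of (1.1) gives a rate for the deconvolution estimator, and the other half is used to show that the rate is optimal; see Fan (1991). Every $\beta>0$ occurs, with $\hat f_\varepsilon>0$, as the symmetric gamma laws show.

Kim (1998) carried deconvolution over to $SO(N)$ and measured frequency by the dimension $d_j$ of the representation. Write $D=\dim SO(N)$ and $k=\lfloor N/2\rfloor$. Under the condition

$$\|\hat f_\varepsilon(j)^{-1}\|_{\rm op}=O(d_j^u),\tag{1.2}$$

his Theorem 3.2 bounds the mean integrated squared error, for densities with $s$ derivatives, by a multiple of

$$n^{-2s/[2s+(D-k)u+D]}.\tag{1.3}$$

He gave no lower bound. Later work measures frequency by the Laplace eigenvalue $\lambda_j$; see Kim and Richards (2001). Minimax bounds under two-sided conditions in $\lambda_j$ were obtained in related models by Kim and Koo (2002), Koo and Kim (2008) and Bigot, Christophe and Gadat (2012). Conditions of that kind do not decide whether (1.3) is optimal for $N\ge4$, because $d_j$ then grows at different rates in different directions.

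We show that (1.3) is optimal for all $N$ and $u$. By analogy with (1.1), one would try to prove this using an error with multipliers comparable to $d_j^{-u}$. Our main finding is that whole intervals of $u$ admit no such error. For odd $N\ge9$, the only orders in $[0,13/12]$ that occur with positive multipliers are $0$ and $1$.

This resembles the restriction on the shape parameter of a Wishart law found by Gindikin (1975). That restriction concerns an exact formula for the transform. Ours persists when each multiplier is changed independently by a factor bounded between two positive constants.

Section 2 collects the harmonic analysis that we need, and Section 3 states the results. Section 4 treats examples and convolution roots, and Section 5 describes what remains open. The proofs are in Section 6.

## 2. Preparation

We follow the notation of Kim (1998); for background see Bröcker and tom Dieck (1985). The relation $x\ll y$ means $x=O(y)$, and $x\asymp y$ means that $x/y$ lies between two positive constants.

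The irreducible representations $U_j$ of $SO(N)$, with characters $\chi_j$, are indexed by signatures $j\in\mathbf Z^k$. Every rotation is conjugate to one that turns $k$ fixed orthogonal planes through angles $\theta=(\theta_1,\dots,\theta_k)$. The positive roots $\alpha$ are the forms $\theta_i\pm\theta_l$ for $i<l$, together with the $\theta_i$ when $N$ is odd. There are $D_+=(D-k)/2$ of them. Put $\rho_i=N/2-i$ and

$$\Pi_N(a)=\prod_\alpha\alpha(a),\qquad \Delta_N(\theta)=\prod_\alpha 2i\sin\frac{\alpha(\theta)}2 .$$

With $a=j+\rho$ and $W$ the Weyl group, we have $\lambda_j=|a|^2-|\rho|^2$ and

$$d_j=\frac{\Pi_N(a)}{\Pi_N(\rho)},\qquad \Delta_N(\theta)\chi_j(\theta)=\sum_{w\in W}\operatorname{sgn}(w)e^{i\langle wa,\theta\rangle}.\tag{2.1}$$

In particular $|a|\ll d_j\ll|a|^{D_+}$. Each point of $\rho+\mathbf Z^k$ at which $\Pi_N\neq0$ is uniquely of the form $w(j+\rho)$.

For a random rotation $\varepsilon$, with or without a density, let

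$$\hat f_\varepsilon(j)=EU_j(\varepsilon^{-1}),\qquad \gamma_j=d_j^{-1}\operatorname{tr}\hat f_\varepsilon(j).$$

We call the $\gamma_j$ the *multipliers* of $\varepsilon$. If the law of $\varepsilon$ is conjugation invariant, then $\hat f_\varepsilon(j)=\gamma_j\mathbf I$. For $\beta>0$, Brownian motion stopped at an independent gamma time has a conjugation invariant density with multipliers

$$(1+\lambda_j)^{-\beta/2}.\tag{2.2}$$

See Applebaum (2011) for laws of this type.

**2.1. Transfer from the Lie algebra.** Give $so(N)$ the inner product $-\frac12\operatorname{tr}xy$, regard $\mathbf R^k$ as its Cartan subalgebra, and write $\mathcal F\nu(\xi)=\int e^{-i\langle\xi,x\rangle}d\nu(x)$. Let $\mathcal J$ be the smooth invariant function that equals $\prod_\alpha\sin(\alpha/2)/(\alpha/2)$ on $\mathbf R^k$. It is positive on the unit ball. Kirillov's character formula states that

$$\mathcal J(x)\chi_j(\exp x)=d_j\int_{SO(N)}e^{i\langle j+\rho,\,gxg^{-1}\rangle}dg .$$

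Hence, if $\nu$ is an invariant finite measure on the unit ball, the image of $\mathcal J\nu$ under $\exp$ has Fourier transform

$$\mathcal F\nu(j+\rho)\,\mathbf I .\tag{2.3}$$

This is the wrapping construction of Dooley and Wildberger (1993).

On any Euclidean space, $b$ will denote a fixed nonzero smooth radial function, supported in the unit ball, with $b\ge0$ and $\mathcal Fb\ge0$. A convolution square provides one.

## 3. The deconvolution problem and main results

We observe $n$ independent copies of $Y=X\varepsilon$, where $X$ and $\varepsilon$ are independent and the law of $\varepsilon$ is known. For $s,Q>0$, let $\Theta(s,Q)$ consist of the densities $f\le2$, with respect to unit Haar measure, for which

$$\sum_j\lambda_j^sd_j\|\hat f(j)\|_{\rm HS}^2\le Q^2 .$$

Kim's estimator truncates the Fourier series to $j_1\le m$ and estimates $\hat f_X(j)$ by $\hat f_\varepsilon(j)^{-1}n^{-1}\sum_lU_j(Y_l^{-1})$. By Plancherel's theorem, its risk on $\Theta(s,Q)$ is at most

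$$Q^2m^{-2s}+\frac1n\sum_{j_1\le m}d_j^2\|\hat f_\varepsilon(j)^{-1}\|_{\rm op}^2 .\tag{3.1}$$

Under (1.2) the sum is $O(m^{(D-k)u+D})$, which gives (1.3).

**THEOREM 3.1.** *Let $N\ge3$ and $u\ge0$. There is a conjugation invariant error with positive multipliers that satisfies* (1.2) *and is such that, for all $s,Q>0$,*

$$\inf_{\tilde f}\sup_{f_X\in\Theta(s,Q)}E\|\tilde f-f_X\|_2^2\asymp n^{-2s/[2s+(D-k)u+D]}$$

*as $n\to\infty$, the infimum being over all estimators. If $u>0$, the error can be taken to have a density.*

**3.1. The orders that occur.** Say that an error has *exact order* $u$ if its multipliers are positive and $\gamma_j\asymp d_j^{-u}$ over all $j$. Let $\mathcal U_N$ be the set of $u\ge0$ for which some error on $SO(N)$ has exact order $u$. Conjugation by an independent uniform rotation leaves the multipliers unchanged, so the error can always be taken conjugation invariant.

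**THEOREM 3.2.** *We have $\mathcal U_3=\mathcal U_4=[0,\infty)$ and $\mathcal U_5=\{0\}\cup[2/3,\infty)$.*

**THEOREM 3.3.** *Let $N\ge6$.*

(i) *$\mathcal U_N$ contains $0,1,2,\dots$ and every $u>2+k/D_+$.*

(ii) *$\mathcal U_N$ contains no $u$ with $0<u<1$.*

(iii) *If $N$ is odd and $N\ge9$, then $\mathcal U_N$ contains no $u$ with $1<u\le13/12$.*

Part (i) follows from known facts, and the substance is in (ii) and (iii). These also restrict errors on which no positivity or invariance is imposed.

**COROLLARY 3.4.** *If an error satisfies $\|\hat f_\varepsilon(j)\|_{\rm HS}^2\asymp d_j^{1-2u}$, then $2u\in\mathcal U_N$. In particular, no error satisfies both* (1.2) *and $\|\hat f_\varepsilon(j)\|_{\rm op}\ll d_j^{-u}$ if $N\ge6$ and $0<u<1/2$, or if $N\ge9$ is odd and $1/2<u\le13/24$.*

Indeed, if $\varepsilon'$ is an independent copy of $\varepsilon$, then $\varepsilon^{-1}\varepsilon'$ has multipliers $\|\hat f_\varepsilon(j)\|_{\rm HS}^2/d_j$.

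## 4. Applications and examples

**4.1. Familiar errors are not least favorable.** For $j=(m,0,\dots,0)$ we have $d_j\asymp m^{N-2}$. An error with multipliers comparable to (2.2) can therefore satisfy (1.2) only if $\beta\le(N-2)u$. By (3.1), the term $(D-k)u$ in (1.3) can then be replaced by $2(N-2)u$. This is smaller when $N\ge5$ and $u>0$, and it is linear rather than quadratic in $N$. For $N=4$, the signatures $(m,m)$ give an improvement in the same way.

Kim's own example, taken from Rosenthal (1994), is a product of $p$ half-turns in uniformly random planes of $\mathbf R^5$, with $u=p$. Formula (6.1) below, at $\theta=\pi/2$, gives $|\gamma_j|\gg|j+\rho|^{-3p}$. Since $D_+=4$, this error is not least favorable either.

**4.2. Commutators and their roots.** The commutator of two independent uniform rotations has multipliers $d_j^{-2}$, by Frobenius's formula. A conjugation invariant $r$th convolution root of its law would have $|\gamma_j|=d_j^{-2/r}$, and so would require $4/r\in\mathcal U_N$. There is therefore no such root when $N\ge6$ and $r\ge5$, or when $N=5$ and $r\ge7$. For $N=3,4$, Section 6.2 gives roots of every order.

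The series $\sum_jd_j^{1-u}\chi_j$ with integer $u$ also arise in two-dimensional gauge theory, where $u$ is determined by the Euler characteristic of a surface; see Witten (1991). They are probability measures for $u=0,1,2,\dots$. Theorem 3.3 shows that for $N\ge6$ this positivity does not extend to all real $u\ge0$.

## 5. Discussion

For $N\ge6$, we have not determined $\mathcal U_N$ at the noninteger points of $(1,2+k/D_+]$ that are not covered by Theorem 3.3(iii). In particular, we do not know whether $1$ is isolated when $N=7$ or $N$ is even. The proof of (iii) depends on a sign that has no evident counterpart in those cases.

We also do not know, for $N\ge6$, whether the two operator norm bounds in Corollary 3.4 can hold together for some $u\in[1/2,1)$. For the Hilbert–Schmidt condition and odd $N$, the value $1/2$ does occur. Every irreducible representation of $SO(2k+1)$ has exactly one line fixed pointwise by $U(k)$ [Krämer (1979)], so an error uniform on $U(k)$ has $\|\hat f_\varepsilon(j)\|_{\rm HS}=1$.

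## 6. Proofs

### 6.1. The lower bound

We construct an error whose multipliers are comparable to $d_j^{-u}$ on a geometric sequence of balls and may be much larger elsewhere.

**LEMMA 6.1.** *Let $u>0$. There are a conjugation invariant density, a number $L>1$ and a closed ball $B$ in the open Weyl chamber such that $\gamma_j\gg d_j^{-u}$ for all $j$, with $\gamma_j>0$, and*

$$\gamma_j\ll m^{-uD_+}\quad\text{for } j+\rho\in mB,\quad m=L,L^2,\dots .$$

PROOF. Fix such a ball $B$. Choose a smooth, even, invariant function $\zeta:so(N)\to[0,1]$ that equals $1$ near $B$ and has compact support in the set where the invariant polynomial $\Pi_N^2$ is nonzero. Its inverse transform $\check\zeta$ is a real invariant Schwartz function of integral zero.

Let $w_0\ge0$ be a nonzero radial Schwartz function whose transform is nonnegative and supported in a ball about $0$ that misses $\operatorname{supp}\zeta$. The square of a suitable dilate of $\mathcal Fb$ will do. Put

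$$w=C_0\,w_0*(1+|x|^2)^{-D}.$$

The second factor is a mixture of Gaussians, so $\mathcal Fw\ge0$. Also $w\asymp(1+|x|)^{-2D}$, and $w\ge|\check\zeta|$ if $C_0$ is large. With $Z=1+\int w$, the measure $\nu=Z^{-1}[\delta_0+(w-\check\zeta)\,dx]$ is thus an invariant probability measure with a finite first moment. Its transform

$$\mathcal F\nu=(1-\zeta+\mathcal Fw)/Z$$

is nonnegative, vanishes near $B$, and is at least $1/Z$ off $\operatorname{supp}\zeta$.

Take $L=Z^{1/u}$, and let $\nu_\infty$ be the law of $\sum_{l\ge1}L^{-l}X_l$, where the $X_l$ are independent with law $\nu$. It has a density, since almost surely some $X_l$ is nonzero. Its transform is

$$F(\xi)=\prod_{l\ge1}\mathcal F\nu(L^{-l}\xi)\ge0 .$$

For some $c_1>0$, this vanishes within distance $c_1m$ of $mB$ for $m=L,L^2,\dots$.

Let $\Gamma$ be the cone generated by $\operatorname{supp}\zeta$. For $\xi\notin\Gamma$, the $l$th factor is at least $1/Z$ and at least $1-L^{-l}|\xi|E|X_1|$. Use the first bound for $l\le\log_L(1+|\xi|)+O(1)$ and the second for the other $l$. This gives $F(\xi)\gg(1+|\xi|)^{-u}$ off $\Gamma$.

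Applying (2.3) to $b\nu_\infty$ and normalizing, we obtain a density with multipliers proportional to $(F*\mathcal Fb)(a)$, where $a=j+\rho$. These are nonnegative. On $mB$ they decrease faster than any power of $m$. If the unit ball about $a$ misses $\Gamma$, they are at least a constant times $|a|^{-u}$, and hence a constant times $d_j^{-u}$.

If the unit ball about $a$ meets $\Gamma$, then $d_j\asymp|a|^{D_+}$, because $\Pi_N^2(\xi)\asymp|\xi|^{2D_+}$ on $\Gamma$. The equal mixture of our density with the law (2.2) for $\beta=uD_+$ therefore has the required properties. □

PROOF OF THEOREM 3.1. Only the lower bound remains. For $u>0$ use Lemma 6.1. For $u=0$, let $\varepsilon$ be the identity, with $L=2$ and any $B$.

Let $m$ be a large power of $L$. Consider the real span of the real and imaginary parts of the entries of $U_j$ for $j+\rho\in mB$. It has dimension $K\asymp m^{k+2D_+}=m^D$ and is orthogonal to the constants. It is translation invariant, so an orthonormal basis satisfies $\sum_ie_i^2\equiv K$. Note that $\overline{U_j}$ has the same eigenvalue and multiplier as $U_j$.

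For $\tau\in\{\pm1\}^K$ put $h_\tau=K^{-1/2}\sum_i\tau_ie_i$, and fix an integer $r>D/(2s)$. By Khintchine's inequality, the average over $\tau$ of $\|h_\tau^r\|_2^2$ is $O(1)$. The function $h_\tau^r$ involves only signatures with $j_1=O(m)$. These span a translation invariant space of dimension $O(m^D)$, so

$$\|h_\tau^r\|_\infty^2\ll m^D\|h_\tau^r\|_2^2 .$$

Consequently, at least half of the $\tau$ satisfy $\|h_\tau\|_\infty\ll m^{D/(2r)}=o(m^s)$. A Hamming ball of radius $K/4$ has at most $2^Ke^{-K/8}$ points. We can therefore select at least $e^{K/8}/2$ of these $\tau$, at mutual distances exceeding $K/4$.

For a small constant $c_0$ and large $m$, the corresponding functions $f_\tau=1+c_0m^{-s}h_\tau$ belong to $\Theta(s,Q)$ and are $c_0m^{-s}$-separated in $L^2$. Under $f_\tau$, the Kullback–Leibler divergence of the sample from a uniform sample is at most

$$n\|f_Y-1\|_2^2\ll nm^{-2s-(D-k)u}.$$

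Let $m$ be the least power of $L$ with $m^{2s+(D-k)u+D}\ge C_1n$. For large $C_1$ the divergence is at most $K/100$. Fano's inequality [see Tsybakov (2009), Chapter 2] then bounds the minimax risk below by a constant times $m^{-2s}$. □

### 6.2. Errors of exact order

The identity has exact order $0$, so let $u>0$.

PROOF OF EXISTENCE IN THEOREM 3.2. The normalized characters of $SU(2)$ are $\sigma_l(\theta)=\sin(l\theta)/(l\sin\theta)$, where $l\ge1$ is the dimension. The Laplace eigenvalues are $l^2-1$. The analogue of (2.2) thus gives a law on $SU(2)$ with $E\sigma_l(\theta)=l^{-u}$. Since $SO(3)$ and $SO(4)$ are quotients of $SU(2)$ and $SU(2)^2$, they carry laws with $\gamma_j=d_j^{-u}$.

Now let $N=5$, $a=j+\rho$ and $a_\pm=a_1\pm a_2$. Taking limits in (2.1) gives

$$(1-\cos2\theta)\frac{\chi_j(2\theta,0)}{d_j}=3\,\frac{\sigma_{2a_2}(\theta)-\sigma_{2a_1}(\theta)}{a_1^2-a_2^2},\tag{6.1}$$

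$$(1-\cos\theta)\frac{\chi_j(\theta,\theta)}{d_j}=3\,\frac{\sigma_{a_-}(\theta)-\sigma_{a_+}(\theta)}{a_+^2-a_-^2}.\tag{6.2}$$

Weight the above law of $\theta$ by $1-\cos2\theta$, normalize it, and take a uniform conjugate of the rotation with angles $(2\theta,0)$. Do the same with the weight $1-\cos\theta$ and the angles $(\theta,\theta)$. The two errors have multipliers proportional to

$$\frac{a_2^{-u}-a_1^{-u}}{a_1^2-a_2^2}\asymp a_1^{-2}a_2^{-u},\qquad \frac{a_-^{-u}-a_+^{-u}}{a_+^2-a_-^2}\asymp a_1^{-2}a_-^{-u}.$$

Their equal mixture has multipliers comparable to $a_1^{-2}\min(a_2,a_-)^{-u}$. Since $d_j\asymp a_1^3\min(a_2,a_-)$, this settles $u=2/3$. For $u>2/3$, convolve the mixture with the law (2.2) for $\beta=3u-2$. □

PROOF OF THEOREM 3.3(i). We use the Frobenius–Schur formula. For an irreducible character $\chi$ of a compact group, the mean of $\chi(g^2)$ is $1$ if the representation is real and $0$ if it is not self-dual.

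If $N\not\equiv2\pmod4$, all the $U_j$ are real. The square of a uniform rotation then has $\gamma_j=1/d_j$.

If $N\equiv2\pmod4$, use instead the square of a uniform orthogonal matrix of determinant $-1$. Recall that all irreducible representations of $O(N)$ are real. When $j_k=0$, $U_j$ extends to $O(N)$. Then $\chi_j(g^2)$ has mean $1$ on both $O(N)$ and $SO(N)$, and hence on the other coset. When $j_k\ne0$, $U_j$ is not self-dual and $U_j\oplus\overline{U_j}$ extends irreducibly to $O(N)$. Then $(\chi_j+\bar\chi_j)(g^2)$ has mean $2$ on the other coset. Conjugation by a reflection exchanges the two terms, so each has mean $1$.

Thus $1\in\mathcal U_N$, and convolution powers give the other positive integers.

Finally, $\sum_jd_j^{-t}$ converges for $t>k/D_+$ [Larsen and Lubotzky (2008)]. For $u>2+k/D_+$ and small $c_0>0$, the function $1+c_0\sum_{j\neq0}d_j^{1-u}\chi_j$ is therefore a density, and it has exact order $u$. □

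### 6.3. Forbidden orders

The plan is to send three coordinates of the signature to infinity together and to localize the remaining angles near zero. This leaves a problem in two variables.

Fix $u$ and constants $0<c\le C$. Write $x^*=\operatorname{sgn}(x)|x|^{1-u}$ for $x\ne0$, and $0^*=0$. Let $P$ be either $\Pi_N$ on $\rho+\mathbf Z^k$ or

$$V(p,q)=pq(p+q)\quad\text{on }\mathbf Z^2 .$$

A *$P$-profile* is a function $S=hP^*$ on the corresponding lattice, with $c\le h\le C$. For a smooth function $\psi=\sum_a\hat\psi(a)e^{i\langle a,\theta\rangle}$ with frequencies in that lattice, put

$$S[\psi]=\sum_a\hat\psi(a)S(a).$$

Profiles obey a common polynomial bound. Every sequence of $P$-profiles therefore has a subsequence that converges pointwise to a $P$-profile, and along it $S[\psi]$ converges for every smooth $\psi$.

**LEMMA 6.2.** *If $u\in\mathcal U_N$, then for suitable $c,C$ there are a $\Pi_N$-profile $S$ and a finite positive measure $\mu$ on the torus such that*

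$$S[\Delta_N\varphi]=\int\varphi\,d\mu\quad\text{for all smooth periodic }\varphi.\tag{6.3}$$

PROOF. Let $\mu_0$ be the $W$-invariant law of the angles of an error of exact order $u$. Define

$$S(a)=\int\Delta_N(\theta)^{-1}\sum_w\operatorname{sgn}(w)e^{i\langle wa,\theta\rangle}\,d\mu_0(\theta).$$

By (2.1), this is $\operatorname{sgn}(w)d_j\gamma_j$ at $a=w(j+\rho)$, and it is zero where $\Pi_N=0$. Hence $S$ is a profile. Antisymmetrize the Fourier series of $\Delta_N\varphi$ and divide by $\Delta_N$. The result converges uniformly to $\sum_w\varphi(w\theta)$, since $|\chi_j|\le d_j$. Integration gives (6.3) with $\mu=|W|\mu_0$. □

We need three families of functions, with parameters $0<\eta,\delta\le1$.

First, apply (2.3) to $b(x/\eta)\,dx$ on $so(N')$ and use (2.1). After multiplication by a positive constant, this gives a smooth $\kappa_\eta\ge0$ on the torus of $SO(N')$, supported in $|y|\le\eta$, with

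$$\Delta_{N'}(y)\kappa_\eta(y)=\sum_a\Pi_{N'}(a)\,\mathcal Fb(\eta a)\,e^{i\langle a,y\rangle}.\tag{6.4}$$

The sum is over the shifted lattice of $SO(N')$. For $N'=2$ we have $\Pi_2=\Delta_2=1$. For $N'\le1$ there is no variable $y$, and all these factors are read as $1$.

Second, let

$$g_\delta(t)=\sum_{M\in N/2+\mathbf Z}\mathcal Fb(\delta M)e^{iMt}.$$

By Poisson summation, $g_\delta(t)=2\pi\delta^{-1}b(t/\delta)$ for $|t|\le\pi$.

Third, fix a smooth even $\omega:\mathbf R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ near $0$. Let $\omega_\delta$ be the $2\pi$-periodization of $\omega(\cdot/\delta)$.

The next lemma uses a classical argument from the theory of sets of uniqueness; compare Zygmund (1959), Chapter IX.

**LEMMA 6.3.** *Let $u>1$, and let $\xi_\delta=\prod_\ell(1-\omega_\delta\circ\ell)$, where $\ell$ runs over finitely many nonzero linear forms with integer coefficients. Then $S[\psi\xi_\delta]\to S[\psi]$ as $\delta\to0$, for every profile $S$ and smooth $\psi$.*

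PROOF. The Fourier coefficients of $\omega_\delta$ have absolute sum bounded uniformly in $\delta$. The same therefore holds for $\psi\xi_\delta-\psi$. Each coefficient of the latter tends to zero, by dominated convergence. Since $u>1$, $S$ tends to zero at infinity. These three facts give the result. □

On the plane $\theta_1+\theta_2+\theta_3=0$, use the coordinates $x=\theta_1$ and $z=\theta_1+\theta_2$, taken modulo $2\pi$. Let $\Omega$ be the open set where none of the $\theta_i$, and none of the $\theta_i-\theta_l$ with $i\neq l$, is a multiple of $2\pi$. Put

$$A(\theta_1,\theta_2,\theta_3)=\prod_{i<l\le3}2i\sin\frac{\theta_i-\theta_l}2,$$

and let $A_0(x,z)$ be its restriction to the plane.

**LEMMA 6.4.** *Let $R$ be a $V$-profile.*

(a) *If $0<u<1$, then $R[\psi]\ne0$ for some $\psi\in C_c^\infty(\Omega)$.*

(b) *If $u>1$, then $R[A_0\varphi]>0$ for some nonnegative $\varphi\in C_c^\infty(\Omega)$.*

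PROOF. (a) Put $v=1-u\in(0,1)$. The function $e_\delta(x)=2i\sin x\,\omega_\delta(2x)$ is supported within $\delta$ of $\pi\mathbf Z$, and its $l$th derivative is $O(\delta^{1-l})$. Thus $|\hat e_\delta(p)|\ll\delta^2(1+\delta|p|)^{-3}$, and

$$\sum_p|p|^v|\hat e_\delta(p)|\ll\delta^{1-v}.$$

Fix $\delta$ so that this sum is at most $c/C$. The function $f=2i\sin x-e_\delta$ vanishes near $\pi\mathbf Z$ and has real Fourier coefficients. Put $H(q)=\sum_p\hat f(p)R(p,q)$.

For fixed $p$ and $|q|\to\infty$,

$$|q|^{-2v}R(p,q)=h(p,q)\operatorname{sgn}(p)|p|^v+o(1),$$

and the left side is $O((1+|p|)^2)$ uniformly in $q\ne0$. So $2i\sin x$ contributes at least $2c+o(1)$ to $|q|^{-2v}H(q)$, while $e_\delta$ contributes at most $c+o(1)$ in modulus. Hence $H(q)\asymp|q|^{2v}$ for large $|q|$. It follows that

$$R[f(x)b(z/\eta)]=\frac\eta{2\pi}\sum_q\mathcal Fb(\eta q)H(q)\asymp\eta^{-2v}\qquad(\eta\to0).\tag{6.5}$$

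Suppose that $R$ annihilates $C_c^\infty(\Omega)$. The points with $x\in\operatorname{supp}f$ and $z$ small and nonzero lie in $\Omega$. Near $z=0$, the distribution $g\mapsto R[f(x)g(z)]$ is then supported at $0$, so it is a finite combination of derivatives of the point mass. As $b$ is even, the left side of (6.5) is a polynomial in $\eta^{-2}$ for small $\eta$. This contradicts $0<v<1$.

(b) The function $A_0$ has six nonzero Fourier coefficients, each equal to the sign of $V$ at its frequency. Therefore $R[A_0]>0$. Apply Lemma 6.3 to the six forms that define $\Omega$, and take $\varphi=\xi_\delta$ with $\delta$ small. The value $R[A_0\varphi]$ is real because $\varphi$ is real and even. □

Now let $N\ge6$ and write $\theta=(\theta_1,\theta_2,\theta_3,y)$. Keep $x$ and $z$ as above, and put $t=\theta_1+\theta_2+\theta_3$. For $a=(M+p+q,\,M+q,\,M,\,a')$ we have

$$\langle a,\theta\rangle=px+qz+Mt+\langle a',y\rangle .$$

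Sorting the roots gives the factorizations

$$\Pi_N(a)=V(p,q)\,\Pi_{N-6}(a')\,T(a),\qquad \Delta_N(\theta)=A(\theta_1,\theta_2,\theta_3)\,\Delta_{N-6}(y)\,\Lambda(\theta).$$

Here $T$ is a product of $r=3(N-5)$ factors. Three have the form $2M+\ell$ and the others have the form $M+\ell$, with $\ell$ linear in $(p,q,a')$. At $t=0$ and $y=0$,

$$\Lambda=-\prod_{l=1}^3\Big(2i\sin\frac{\theta_l}2\Big)^{N-5}.\tag{6.6}$$

To see this, note that the three roots $\theta_i+\theta_l$ become $-\theta_1,-\theta_2,-\theta_3$, while the remaining roots give each of $\theta_1,\theta_2,\theta_3$ exactly $N-6$ times.

We shall use test functions of the form

$$\Psi_n=\psi(x,z)\,G_n(t)\,\Delta_{N-6}(y)\kappa_\eta(y),\qquad G_n(t)=\sum_{M\in N/2+\mathbf Z}w_n(M)e^{iMt},$$

where $G_n$ is smooth and $w_n\ge0$. Suppose that $\psi\in C_c^\infty(\Omega)$ and that $G_n$ vanishes for $\eta\le|t|\le\pi$. By (6.6), $A\Lambda$ has no zero on the support of $\psi G_n\kappa_\eta$ once $\eta\le\eta_0(\psi)$. Then

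$$\Psi_n/\Delta_N=\psi\,G_n\,\kappa_\eta/(A\Lambda)\tag{6.7}$$

is smooth. It is periodic because $\Psi_n$ and $\Delta_N$ both have frequencies in $\rho+\mathbf Z^k$.

**LEMMA 6.5.** *Let $S$ be a $\Pi_N$-profile and fix $\eta$. Put $Z_n=\sum_Mw_n(M)(1+|M|)^{r(1-u)}$, and let $M_n$ take the value $M$ with probability $w_n(M)(1+|M|)^{r(1-u)}/Z_n$. Suppose that $M_n\to+\infty$ in probability, or that $r$ is even and $|M_n|\to\infty$ in probability. Then there are $c_\eta>0$ and a $V$-profile $R_\eta$ such that, along a subsequence,*

$$S[\Psi_n]/Z_n\to c_\eta R_\eta[\psi]\quad\text{for every smooth }\psi .$$

PROOF. Write $S=h\Pi_N^*$. By (6.4),

$$\frac{S[\Psi_n]}{Z_n}=\sum_{p,q}\hat\psi(p,q)V(p,q)^*\sum_{a'}|\Pi_{N-6}(a')|^{2-u}\,\mathcal Fb(\eta a')\,h_n(p,q,a').$$

The inner sum is over $\Pi_{N-6}(a')\ne0$, and $h_n$ is the expectation, at $M=M_n$, of

$$h(a)\,\big[T(a)/(1+|M|)^r\big]^* .$$

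Each factor of $T$ takes values in $\frac12\mathbf Z$. When it is nonzero, the ratio of its modulus to $1+|M|$ therefore lies between constant multiples of $(1+|\ell|)^{-1}$ and $1+|\ell|$. So the last display is bounded by a polynomial in $(p,q,a')$, uniformly in $M$.

For fixed $(p,q,a')$, the ratio $T/(1+|M_n|)^r$ tends to $8$ in probability. A subsequence of $h_n$ thus converges pointwise to a function with values in $8^{1-u}[c,C]$. Dominated convergence gives the claim, with

$$c_\eta=8^{1-u}\sum_{a'}|\Pi_{N-6}(a')|^{2-u}\mathcal Fb(\eta a').$$

The constants $c,C$ are preserved, because the sum over $a'$ becomes an average with nonnegative weights. □

PROOF OF THEOREM 3.3(ii). Suppose that $0<u<1$ and that $S$ is as in Lemma 6.2. Take $G_n(t)=e^{int}g_\eta(t)$, so that $w_n(M)=\mathcal Fb(\eta(M-n))$. Then $Z_n\asymp n^{r(1-u)}\to\infty$, and $M_n\to+\infty$ in probability.

Let $\psi\in C_c^\infty(\Omega)$ and $\eta\le\eta_0(\psi)$. The modulus of (6.7) does not depend on $n$, so $S[\Psi_n]$ is bounded, by (6.3). Hence $R_\eta[\psi]=0$. A subsequential limit of $R_\eta$ as $\eta\to0$ is a $V$-profile that annihilates $C_c^\infty(\Omega)$. This contradicts Lemma 6.4(a). □

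PROOF OF THEOREM 3.3(iii). Let $1<u\le13/12$. We first show that no $\Pi_9$-profile satisfies

$$S[\Delta_9\varphi]\ge0\quad\text{for all smooth periodic }\varphi\ge0.\tag{6.8}$$

Suppose that $S$ does. Here $r=12$. Take $G_n=g_{1/n}$ with $n>1/\eta$, so that $w_n(M)=\mathcal Fb(M/n)$. Since $12(u-1)\le1$, Fatou's lemma gives

$$Z_n=\sum_M\mathcal Fb(M/n)(1+|M|)^{-12(u-1)}\to\infty .$$

The $w_n$ are uniformly bounded, so $|M_n|\to\infty$ in probability and Lemma 6.5 applies.

Let $\psi=A_0\varphi$ with $0\le\varphi\in C_c^\infty(\Omega)$. For $N=9$, formula (6.6) reads

$$\Lambda=-\prod_{l=1}^3\Big(2\sin\frac{\theta_l}2\Big)^4,$$

which is negative on $\Omega$. For small $\eta$, we therefore have $\Lambda<0$ and $A_0/A>0$ whenever $(x,z)\in\operatorname{supp}\varphi$ and $|t|,|y|\le\eta$. Thus (6.7) is nonpositive. By (6.8), $S[\Psi_n]\le0$, and so $R_\eta[A_0\varphi]\le0$. A subsequential limit of $R_\eta$ as $\eta\to0$ contradicts Lemma 6.4(b).

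This proves the theorem for $N=9$. Now let $N>9$ be odd, and suppose that $S=h\Pi_N^*$ satisfies (6.3). We derive from it a profile satisfying (6.8).

Split the variables as $\theta=(\theta',y)$ and $a=(a',a'')$, where $\theta'$ and $a'$ now have four coordinates. Then

$$\Pi_N(a)=\Pi_9(a')\,\Pi_{N-8}(a'')\prod_{i,l}(a_l''^2-a_i'^2),$$

$$\Delta_N(\theta)=\Delta_9(\theta')\,\Delta_{N-8}(y)\prod_{i,l}(2\cos y_l-2\cos\theta_i').$$

In both products we have reversed the signs of the $4(k-4)$ factors, an even number.

Let $\varphi(\theta')\ge0$ be smooth and vanish near each set $\{\theta_i'\in2\pi\mathbf Z\}$. Let $\kappa_\eta$ be the kernel for $SO(N-8)$. For small $\eta$, the function $\Delta_9\varphi\,\Delta_{N-8}\kappa_\eta/\Delta_N$ is smooth, periodic and nonnegative. By (6.3) and (6.4),

$$0\le\sum_{a'}\widehat{\Delta_9\varphi}(a')\,\Pi_9(a')^*\sum_{a''}w_\eta(a'')\,h(a)\Big[\prod_{i,l}\Big(1-\frac{a_i'^2}{a_l''^2}\Big)\Big]^*,\tag{6.9}$$

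where

$$w_\eta(a'')=\mathcal Fb(\eta a'')\,|\Pi_{N-8}(a'')|^{2-u}\prod_l|a_l''|^{-8(u-1)}.$$

The polynomial $\Pi_{N-8}$ contains the factor $\prod_la_l''$, and $2-u-8(u-1)>0$. So $w_\eta$ is $\mathcal Fb(\eta a'')$ times a continuous homogeneous function.

Normalize $w_\eta$ to a probability distribution. By convergence of Riemann sums, the law of $\eta a''$ tends to a law with a density. Thus $\min_l|a_l''|\to\infty$ in probability as $\eta\to0$, and the starred bracket in (6.9) tends to $1$ in probability for each $a'$. It is also bounded by a polynomial in $a'$, uniformly in $a''$, as in Lemma 6.5.

Along a subsequence, the normalized inner sum in (6.9) therefore converges for every $a'$ to a value in $[c,C]$. By dominated convergence we obtain a $\Pi_9$-profile that satisfies the inequality in (6.8) for all $\varphi$ of the kind considered. Lemma 6.3 removes the restriction on the support of $\varphi$. This gives (6.8), which we have shown to be impossible. □

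PROOF OF NECESSITY IN THEOREM 3.2. Let $N=5$, $0<u<1$ and $v=1-u$, and let $S$ satisfy (6.3). Put

$$f(\theta_2)=2i\sin(\theta_2/2)\,(1-\omega_\delta(\theta_2)),\qquad H(a_1)=\sum_{a_2}\hat f(a_2)S(a_1,a_2).$$

For fixed $a_2$ we have $\Pi_5(a)\sim a_1^3a_2$ as $|a_1|\to\infty$. As in Lemma 6.4(a), the term $2i\sin(\theta_2/2)$ contributes at least a positive constant to $\operatorname{sgn}(a_1)|a_1|^{-3v}H(a_1)$ in the limit, and the cutoff contributes $O(\delta^{1-v})$. Fix $\delta$ so small that $\operatorname{sgn}(a_1)H(a_1)\asymp|a_1|^{3v}$ for large $|a_1|$.

Take $\Psi=\Delta_3(\theta_1)\kappa_\eta(\theta_1)f(\theta_2)$, with the kernel for $SO(3)$. By (6.4), as $\eta\to0$,

$$S[\Psi]=\sum_{a_1}a_1\,\mathcal Fb(\eta a_1)H(a_1)\asymp\eta^{-2-3v}.$$

On the other hand, for small $\eta$,

$$\frac{\Psi}{\Delta_5}=\frac{\kappa_\eta(\theta_1)(1-\omega_\delta(\theta_2))}{2\cos\theta_1-2\cos\theta_2}$$

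is smooth and bounded by a constant times $\sup\kappa_\eta\ll\sum_aa^2\mathcal Fb(\eta a)\ll\eta^{-3}$. So (6.3) forces $3v\le1$, that is, $u\ge2/3$. □

## References

APPLEBAUM, D. (2011). Infinitely divisible central probability measures on compact Lie groups—regularity, semigroups and transition kernels. *Ann. Probab.* **39** 2474–2496.

BIGOT, J., CHRISTOPHE, C. and GADAT, S. (2012). Random action of compact Lie groups and minimax estimation of a mean pattern. *IEEE Trans. Inform. Theory* **58** 3509–3520.

BRÖCKER, T. and TOM DIECK, T. (1985). *Representations of Compact Lie Groups.* Springer, New York.

DOOLEY, A. H. and WILDBERGER, N. J. (1993). Harmonic analysis and the global exponential map for compact Lie groups. *Funct. Anal. Appl.* **27** 21–27.

FAN, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

GINDIKIN, S. G. (1975). Invariant generalized functions in homogeneous domains. *Funct. Anal. Appl.* **9** 50–52.

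KIM, P. T. (1998). Deconvolution density estimation on $SO(N)$. *Ann. Statist.* **26** 1083–1102.

KIM, P. T. and KOO, J.-Y. (2002). Optimal spherical deconvolution. *J. Multivariate Anal.* **80** 21–42.

KIM, P. T. and RICHARDS, D. ST. P. (2001). Deconvolution density estimation on compact Lie groups. *Contemp. Math.* **287** 155–171.

KOO, J.-Y. and KIM, P. T. (2008). Asymptotic minimax bounds for stochastic deconvolution over groups. *IEEE Trans. Inform. Theory* **54** 289–298.

KRÄMER, M. (1979). Sphärische Untergruppen in kompakten zusammenhängenden Liegruppen. *Compositio Math.* **38** 129–153.

LARSEN, M. and LUBOTZKY, A. (2008). Representation growth of linear groups. *J. Eur. Math. Soc.* **10** 351–390.

ROSENTHAL, J. S. (1994). Random rotations: characters and random walks on $SO(N)$. *Ann. Probab.* **22** 398–423.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

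WITTEN, E. (1991). On quantum gauge theories in two dimensions. *Comm. Math. Phys.* **141** 153–209.

ZYGMUND, A. (1959). *Trigonometric Series*, 2nd ed. Cambridge Univ. Press.
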